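# Can Any Cooldown Cross the Lag–Noise Frontier of Weight Averaging?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) describe weight averaging by two numbers, the training progress it gives up (lag) and the fluctuation it retains (noise), and derive the Pareto frontier between them. Learning-rate decay, Lookahead and hybrids of decay and merging also trade progress for noise, but they change the trajectory itself. We ask whether any of them can do better than averaging. For SGD on a quadratic with equilibrated additive noise and $\eta\|\mathbf H\|_2\le1$, the answer is no. Given any such procedure on the last $L$ steps, a single average of the last $2L+1$ constant-rate iterates has the same lag and no more variance in every eigendirection. Its coefficients depend on neither the Hessian nor the noise. The comparison is exact at every finite $L$, and it fails for every value of $\eta\|\mathbf H\|_2$ in $(1,2)$. We also find the frontier in closed form in each non-oscillating direction, and show that the exponential moving average is within a sharp factor $9/8$ of every procedure. When the noise covariances commute with the Hessian, the comparison extends to post-training quantization at all precisions, up to a term measuring how much the mean trajectory bends.

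## 1 Introduction

A pretraining run at a stable learning rate (LR) ends at a noisy iterate, so the noise is usually reduced before the model is quantized. Wang et al. (2026) study doing this by weight averaging. For a probability vector $\mathbf w$ on the ages $0,\dots,M-1$, they consider

$$
\boldsymbol\theta^{\mathbf w}=\sum_d w_d\boldsymbol\theta_{T-d},\qquad m(\mathbf w)=\sum_d d\,w_d,\qquad R(\mathbf w)=\sum_d w_d^2 .
$$

The lag $m$ counts the steps of progress lost. The factor $R$ is the fraction of variance retained when checkpoints are uncorrelated. Their LNWA kernels, which are truncated linear ramps, minimize $R$ for each $m$.

LR decay appears in that work as an experimental baseline, but it has no position in the lag–noise plane. It has a natural one: a step taken at a fraction $\alpha$ of the stable LR loses $1-\alpha$ steps of progress. The same accounting applies to merging during a decay, decaying from a merged model, and averaging several cooldown branches. This raises our question: **is the frontier a limit of averaging alone, or a limit of all these ways of finishing training?**

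The obstacle is that SGD noise has a different correlation time in each eigendirection. A cooldown filters each direction differently, whereas an average applies the same coefficients to all of them. One might therefore expect a well-designed hybrid to win on a spread-out spectrum. We show that its extra freedom points the wrong way. Every such procedure acts as a curvature-dependent average that discounts recent updates most in the flattest directions, and this pattern never helps.

We make three contributions.

1. **Averaging is enough.** Every finishing procedure is dominated by one averaging kernel of equal lag, at all curvatures up to $1/\eta$ simultaneously (Theorem 4.1). The step-size condition is sharp, and the kernel may need a longer window than the procedure (Proposition 4.1).
2. **The frontier is explicit.** In a given direction, the optimum over all procedures is a ramp with extra mass on the newest iterate (Theorem 4.2). The exponential moving average (EMA) is within $9/8$ of it in all directions at once (Theorem 4.3). Neither LR decay nor LNWA has this guarantee (Proposition 4.2).
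3. **The comparison survives quantization.** The same kernel serves every bit width (Corollary 4.1).

## 2 Related Work

**Decay versus averaging.** Sandler et al. (2023) and Tian et al. (2025) convert a decay schedule into averaging coefficients by treating the gradients as unchanged. This preserves the lag but can increase the variance (Section 5). Tian et al. also observe that decay-then-merge and merge-then-decay bring no gain.

Rigorous comparisons have mostly concerned rates (Polyak and Juditsky, 1992; Ge et al., 2019; Meterez et al., 2026). The closest is Theorem 1 of Chen et al. (2027): on a fixed positive definite noisy quadratic, uniform merging asymptotically beats linear, cosine and warmup-stable-decay schedules. Our comparison concerns variance at equal lag. It covers all decay schedules and hybrids, holds at finite length, and includes arbitrarily flat directions.

**Optimal averaging.** Hagedorn and Jarre (2024) tune parametric weights and step sizes. Shen and Li (2026) characterize worst-case optimal weights for a prescribed schedule, using minimax duality over spectra as we do. Ousherovitch and Wang (2026) find that extra weight on the last iterate helps and that averaging favors a weaker cooldown. Both findings agree with our theorems. The variance formula for the EMA is standard (G. Zhang et al., 2019).

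**Proof techniques.** Energy minimization with completely monotone kernels is studied by Alfonsi and Schied (2012) and Schied and Strehle (2017). Extra mass at the endpoints already appears in Grenander (1950). Our main proof adapts three known tools:

- reciprocals of Stieltjes functions (Schilling et al., 2012);
- moving planes (Gidas et al., 1979), in their nonlocal form (Jarohs and Weth, 2016);
- a single-crossing argument (Karlin, 1968).

The test function in Theorem 4.3 follows an idea of Hodges and Lehmann (1956). For averages of uncorrelated checkpoints, the constant $8/9$ already follows from the frontier of Wang et al.

## 3 Preliminaries

**Notation.** Let $\mathcal W_M$ be the set of probability vectors on $\{0,\dots,M-1\}$, extended by zero to $\mathbb Z$. LAWA is the uniform kernel, and WMA is the LNWA kernel $w_d\propto M-d$. We write $x_+=\max\{x,0\}$ and set $0^0=1$.

One SGD step at the stable LR $\eta$ is the affine map

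$$
S_t(\boldsymbol\theta)=\boldsymbol\theta-\eta(\mathbf H\boldsymbol\theta+\mathbf g)+\boldsymbol\xi_t,\qquad \mathbf H\succeq0,\quad \eta\|\mathbf H\|_2<2 .
$$

The $\boldsymbol\xi_t$ are centered with covariance $\mathbf C$, and are uncorrelated with each other and with $\boldsymbol\theta_0$. The stable run is $\boldsymbol\theta_t=S_t(\boldsymbol\theta_{t-1})$. Its latent mean is $\boldsymbol\mu_t=\mathbb E\boldsymbol\theta_t$, with increments $\mathbf v_t=\boldsymbol\mu_t-\boldsymbol\mu_{t-1}$.

Put $\mathbf A=\mathbf I-\eta\mathbf H$. An eigenvalue $r=1$ of $\mathbf A$ marks a flat direction, along which the mean can drift forever. An eigenvalue $r<0$ marks an oscillating direction. We assume $T\ge M-1$ throughout.

**Assumption 3.1 (Equilibrated Noise).** For each eigenvector $\mathbf u$ of $\mathbf A$ with eigenvalue $r\ne1$, the variance $\sigma_{\mathbf u}^2$ of $\mathbf u^\top\boldsymbol\theta_t$ is constant over the retained window.

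The covariance between times $s$ and $t$ in that direction is then $\sigma_{\mathbf u}^2r^{|s-t|}$. Nothing is assumed about the mean or about flat directions. Lemma A.3 treats a deterministic start instead.

**Definition 3.1 (Finishing Scheme).** A scheme of length $L\ge1$ starts with a collection of models containing only $\boldsymbol\theta_{T-L}$. At each time $t=T-L+1,\dots,T$, it adds $S_t(\boldsymbol\theta)$ for any models $\boldsymbol\theta$ held at time $t-1$, and then adds any convex combinations of the models it holds. It returns one model at time $T$. All choices are fixed in advance.

A step at LR $\alpha\eta$ with $0\le\alpha\le1$ equals $(1-\alpha)\boldsymbol\theta+\alpha S_t(\boldsymbol\theta)$. The definition therefore includes:

- every schedule bounded by $\eta$, followed by any averaging;
- Lookahead (M. Zhang et al., 2019) and restarts from a running average;
- merges of any number of cooldown branches that share a batch order.

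## 4 The Frontier of All Finishing Schemes

We first place schemes in the lag–noise plane and show that kernels dominate them (Section 4.1). We then compute the frontier (Section 4.2) and turn to quantization (Section 4.3). Proofs are in Appendix A.

### 4.1 Averaging dominates every scheme

Call $S_{T-t}$ the step of age $t$. For $\mathcal D\subseteq\{0,\dots,L-1\}$, let $\boldsymbol\theta^{\mathcal D}$ be the result of the stable run with the steps of ages in $\mathcal D$ skipped. The checkpoint of age $d$ corresponds to $\mathcal D=\{0,\dots,d-1\}$.

**Lemma 4.1 (Schemes as Curvature-Dependent Averages).** Each scheme has a distribution $\pi$ over sets $\mathcal D$, depending only on its coefficients, such that its output is

$$
\boldsymbol\theta^\pi=\sum_{\mathcal D}\pi(\mathcal D)\boldsymbol\theta^{\mathcal D}
=\boldsymbol\theta_T-\sum_{t=0}^{L-1}p_t(\mathbf A)(\boldsymbol\theta_{T-t}-\boldsymbol\theta_{T-t-1}),
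\tag{1}
$$

where $p_t(r)=\sum_{\mathcal D\ni t}\pi(\mathcal D)\,r^{|\{0,\dots,t-1\}\setminus\mathcal D|}$.

Set $p_{-1}=1$ and $p_t=0$ for $t\ge L$. In a direction with eigenvalue $r$, the scheme applies the signed weights $w^\pi_d(r)=p_{d-1}(r)-p_d(r)$ to the stable run. With $\langle\mathbf x,\mathbf y\rangle_r=\sum_{d,e}x_dy_er^{|d-e|}$, define its lag and noise by

$$
m(\pi)=\mathbb E_\pi|\mathcal D|=\sum_tp_t(1),\qquad
R_r(\pi)=\langle\mathbf w^\pi(r),\mathbf w^\pi(r)\rangle_r .
$$

For a kernel, $p_t=\sum_{d>t}w_d$ is constant in $r$, and $(m,R_0)$ are the coordinates of Wang et al. For a decay with multipliers $\alpha_t$, the skips are independent and $m=\sum_t(1-\alpha_t)$.

Both coordinates keep their meaning. For $|r|<1$, we have $\operatorname{Var}(\mathbf u^\top\boldsymbol\theta^\pi)=\sigma_{\mathbf u}^2R_r(\pi)$. Also $\mathbb E\boldsymbol\theta^{\mathcal D}=\boldsymbol\mu_{T-|\mathcal D|}$. Hence, if $\|\mathbf v_t-\mathbf v_{t-1}\|_2\le\kappa$ over the window,

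$$
\bigl\|\mathbb E\boldsymbol\theta^\pi-\boldsymbol\mu_T+m(\pi)\mathbf v_T\bigr\|_2\le\frac\kappa2\,\mathbb E_\pi\bigl[|\mathcal D|(|\mathcal D|-1)\bigr].
\tag{2}
$$

**Theorem 4.1 (Averaging Is Enough).** Let $\pi$ be a scheme of length $L$, and let $M\ge2L+1$. There is a kernel $\mathbf w\in\mathcal W_M$, depending only on $\pi$ and $M$, such that

$$
m(\mathbf w)=m(\pi),\qquad R_r(\mathbf w)\le R_r(\pi)\quad\text{for all }r\in[0,1].
\tag{3}
$$

If $\eta\|\mathbf H\|_2\le1$ and Assumption 3.1 holds, then

$$
\operatorname{Var}(\mathbf u^\top\boldsymbol\theta^{\mathbf w})\le\operatorname{Var}(\mathbf u^\top\boldsymbol\theta^\pi)
$$

for every eigenvector $\mathbf u$ of $\mathbf H$, including the flat ones.

The constraints (3) are convex in $\mathbf w$ and involve no information about the training problem. The next result shows that the hypotheses on the step size and the window are both needed.

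**Proposition 4.1 (Limits of the Comparison).**

**(i) Step size.** Let $r\in(-1,0)$, $\mathbf A=\operatorname{diag}(r,1)$ and $\mathbf C=\mathbf I$, so that $\eta\|\mathbf H\|_2=1-r$. Under Assumption 3.1, there is a monotone two-step decay such that every kernel with no more lag, on any window, has strictly larger variance in at least one coordinate.

**(ii) Window.** There is a decay of length $L=2$ for which no kernel in $\mathcal W_{L+1}$ satisfies the noise inequalities in (3).

### 4.2 The closed-form frontier and the 8/9 law

For $|r|<1$, write $\tau=(1+r)/(1-r)$ for the integrated correlation time.

**Theorem 4.2 (Optimal Kernel for One Direction).** For $0\le r<1$ and $y\ge1$, let $\mathbf w^{r,y}$ be the normalization of

$$
\tilde w_0=y+\tau-1,\qquad
\tilde w_d=(1-r)(y-d)_++r\min\{1,(y-d)_+\}\quad(d\ge1).
$$

As $y$ varies, its lag takes every value in $[0,\infty)$. Every scheme with $m(\pi)\le m(\mathbf w^{r,y})$ has $R_r(\pi)\ge R_r(\mathbf w^{r,y})$.

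At $r=0$ this is the LNWA ramp on an unrestricted window. For $r>0$ the optimum depends on the curvature, so a model with many curvatures needs a compromise. The EMA is a good one.

**Theorem 4.3 (The 8/9 Law).** Put $B_r(m)=\tau/(2m+\max\{\tau,1\})$.

**(i) Lower bound.** Every scheme of lag $m$ satisfies $R_r(\pi)\ge\frac89B_r(m)$ for all $r\in(-1,1)$. The constant cannot be increased for any $r$.

**(ii) EMA.** The untruncated EMA $w_d=(1-\beta)\beta^d$ with $\beta=m/(m+1)$ has lag $m$ and satisfies $R_r\le B_r(m)$ for all $r\in[0,1)$.

**(iii) Oscillating directions.** The mean of the last two values of this EMA has lag $m+\frac12$ and satisfies $R_r\le B_r(m)$ for all $r\in(-1,1)$.

Thus a scheme tuned to one known curvature removes at most one ninth of the variance left by an EMA of the same lag. With half a step of extra lag, this holds throughout the stable range $\eta\|\mathbf H\|_2<2$.

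**Proposition 4.2 (Decay and LNWA).**

**(i)** Fix $|r|<1$. The last iterate of every decay of lag $m$ has $R_r\ge(1-o(1))\tau/m$ as $m\to\infty$. This is $9/4$ times the optimum $(1+o(1))\,4\tau/(9m)$.

**(ii)** For some $M$ and $r\in(0,1)$, WMA has more than $9/8$ times the noise of another kernel with no more lag.

LNWA beats the EMA for uncorrelated checkpoints. By part (ii), the ranking reverses when each is judged by its worst ratio to the frontier.

### 4.3 Consequences for quantization

Wang et al. analyze a two-stage GPTQ model with dithered rounding, a root-mean-square scale and no clipping. They show that its expected reconstruction error at $b$ bits is

$$
\mathcal E_b(\boldsymbol\theta)=\tfrac12\mathbb E\|\boldsymbol\theta-\boldsymbol\mu_T\|_{\mathbf G}^2+\gamma_b\,\mathbb E\|\boldsymbol\theta\|_2^2,\qquad \gamma_b=\frac{c_G}{(2^b-1)^2},
$$

where $\mathbf G\succ0$ is the calibration matrix and $c_G>0$. We apply this error functional to the output of any scheme.

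**Corollary 4.1 (One Kernel for All Precisions).** Under the hypotheses of Theorem 4.1, suppose that $\mathbf C$ and $\operatorname{Cov}(\boldsymbol\theta_{T-M+1})$ commute with $\mathbf H$. With $m=m(\pi)$,

$$
\operatorname{Cov}(\boldsymbol\theta^{\mathbf w})\preceq\operatorname{Cov}(\boldsymbol\theta^\pi),\qquad
\|\mathbb E\boldsymbol\theta^{\mathbf w}-\mathbb E\boldsymbol\theta^\pi\|_2\le\kappa Mm .
$$

Consequently, for every $\mathbf G$ and $b$,

$$
\mathcal E_b(\boldsymbol\theta^{\mathbf w})\le\mathcal E_b(\boldsymbol\theta^\pi)+\kappa Mm\max_{0\le d<M}\|\mathbf G(\boldsymbol\mu_{T-d}-\boldsymbol\mu_T)+2\gamma_b\boldsymbol\mu_{T-d}\|_2 .
$$

If also $\kappa=0$ and the run is jointly Gaussian, then $\boldsymbol\theta^\pi$ is distributed as $\boldsymbol\theta^{\mathbf w}$ plus independent centered Gaussian noise.

The last statement needs no model of the quantizer. Whatever a quantizer produces from the scheme, it also produces in distribution from a randomly perturbed average.

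## 5 A Worked Example

We report no training experiments, but the smallest nontrivial case can be checked by hand. Take the last two steps at LRs $\eta/2$ and $\eta/3$. A step with multiplier $\alpha$ updates the noise factor by

$$
R\mapsto\bigl(1-\alpha(1-r)\bigr)^2R+\alpha^2(1-r^2),
\tag{4}
$$

starting from $R=1$. Kernels below are listed newest first.

| Method | Lag | $144\,R_r$ |
|---|---|---|
| Decay $\eta/2,\ \eta/3$ | $7/6$ | $48+64r+24r^2+8r^3$ |
| Conversion of Tian et al., $(2,1,3)/6$ | $7/6$ | $56+40r+48r^2$ |
| LAWA, $(1,1,1)/3$ | $1$ | $48+64r+32r^2$ |
| Kernel $(5,3,2,1,1)/12$ | $7/6$ | $40+48r+30r^2+16r^3+10r^4$ |

The standard conversion is noisier than the decay at $r=0$. LAWA is noisier for all $0<r<1$. The last kernel satisfies (3), because the first polynomial minus the last is $(1-r)(8+24r+18r^2+10r^3)$.

## 6 Conclusion

On noisy quadratics with $\eta\|\mathbf H\|_2\le1$, the lag–noise frontier of weight averaging is the frontier of all finishing schemes. Decays, restarts and branches give no reduction in variance at a given lag that an average cannot match, and an EMA already comes within $9/8$ of the limit. When a cooldown beats every average of equal lag in practice, the cause must be bending of the mean trajectory or a failure of one of the hypotheses listed in Appendix B.

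## References

- A. Alfonsi, A. Schied. Capacitary measures for completely monotone kernels via singular control. arXiv:1201.2756, 2012.
- H. Chen, K. Wen, H. Wen, K. Shen, K. Lyu, J. Zhu. The limits of quadratic intuition: Hessian rotation in large-step LLM optimization. arXiv:2612.40275, 2027.
- R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule. NeurIPS, 2019.
- B. Gidas, W.-M. Ni, L. Nirenberg. Symmetry and related properties via the maximum principle. *Comm. Math. Phys.*, 1979.
- U. Grenander. Stochastic processes and statistical inference. *Ark. Mat.*, 1950.
- M. Hagedorn, F. Jarre. Optimized convergence of stochastic gradient descent by weighted averaging. *Optim. Methods Softw.*, 2024.
- J. Hodges, E. Lehmann. The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.*, 1956.
- S. Jarohs, T. Weth. Symmetry via antisymmetric maximum principles in nonlocal problems of variable order. *Ann. Mat. Pura Appl.*, 2016.
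- S. Karlin. *Total Positivity.* Stanford University Press, 1968.
- A. Meterez, P. Nair, D. Morwani, C. Pehlevan, S. Kakade. Anytime pretraining. arXiv:2602.03702, 2026.
- A. Ousherovitch, Y. Wang. Terminal shrinkage averaging reveals a schedule-estimator interaction in LLM pretraining. arXiv:2609.25482, 2026.
- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
- M. Sandler, A. Zhmoginov, M. Vladymyrov, N. Miller. Training trajectories, mini-batch losses and the curious role of the learning rate. arXiv:2301.02312, 2023.
- A. Schied, E. Strehle. On the minimizers of energy forms with completely monotone kernel. arXiv:1706.04844, 2017.
- R. Schilling, R. Song, Z. Vondraček. *Bernstein Functions.* De Gruyter, 2012.
- J. Shen, X. Li. Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
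- C. Tian et al. WSM: Decay-free learning rate schedule via checkpoint merging for LLM pre-training. arXiv:2507.17634, 2025.
- H. Wang, T. Shen, Z. Liu, J. He, D. Zou, Z. Ma. Understanding the weight averaging mechanism in LLM training for post-training quantization. arXiv:2610.05329, 2026.
- G. Zhang et al. Which algorithmic choices matter at which batch sizes? NeurIPS, 2019.
- M. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: k steps forward, 1 step back. NeurIPS, 2019.

## Appendix A Theoretical Proofs

### A.1 Representation of schemes

**Proof of Lemma 4.1.** Each $S_t$ is affine, so it commutes with convex combinations. Induction on time gives the first equality in (1).

For the second, build $\mathcal D=\{t_0<\dots<t_{n-1}\}$ by adding its elements in increasing order. The runs before and after adding $t_j$ both reach $\boldsymbol\theta_{T-t_j-1}$. One moves to $\boldsymbol\theta_{T-t_j}$ and the other stays. Both then take the same $t_j-j$ steps, each of which multiplies their difference by $\mathbf A$. Hence

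$$
\boldsymbol\theta^{\mathcal D}=\boldsymbol\theta_T-\sum_j\mathbf A^{t_j-j}(\boldsymbol\theta_{T-t_j}-\boldsymbol\theta_{T-t_j-1}).
$$

Averaging over $\pi$ gives (1). ∎

We record two facts about flat directions. Put $F(\pi)=\sum_tp_t(1)^2$. If $\mathbf A\mathbf u=\mathbf u$, the increments of $\mathbf u^\top\boldsymbol\theta_t$ are uncorrelated, so (1) gives

$$
\operatorname{Var}(\mathbf u^\top\boldsymbol\theta^\pi)=\operatorname{Var}(\mathbf u^\top\boldsymbol\theta_T)+\mathbf u^\top\mathbf C\mathbf u\,\bigl(F(\pi)-2m(\pi)\bigr).
\tag{5}
$$

Since $\sum_dw^\pi_d(r)=1$ and $\sum_{d>t}w_d^\pi(r)=p_t(r)$, we also have

$$
\lim_{r\uparrow1}\frac{1-R_r(\pi)}{1-r}=\sum_{d,e}w^\pi_d(1)w^\pi_e(1)|d-e|=2\sum_tp_t(1)\bigl(1-p_t(1)\bigr)=2\bigl(m(\pi)-F(\pi)\bigr).
\tag{6}
$$

Finally, for $|r|<1$ the form $\langle\cdot,\cdot\rangle_r$ is positive definite, because its Fourier symbol is $(1-r^2)/|1-re^{i\omega}|^2>0$. In particular,

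$$
\langle\mathbf x,\mathbf x\rangle_r\ge2\langle\mathbf x,\mathbf y\rangle_r-\langle\mathbf y,\mathbf y\rangle_r .
\tag{7}
$$

### A.2 The shape of optimal kernels

Fix a finitely supported probability measure $\nu$ on $(0,1)$. Put $c(n)=\int r^{|n|}\,d\nu(r)$ and $R_\nu=\int R_r\,d\nu(r)$.

**Lemma A.1 (Inverse Covariance).** There are $k_0>0$ and an exponentially decaying sequence $J(1)\ge J(2)\ge\dots\ge0$ such that the operator

$$
(\mathcal Lf)(d)=k_0f(d)+\sum_{e\in\mathbb Z\setminus\{d\}}J(|d-e|)\bigl(f(d)-f(e)\bigr)
$$

satisfies $\mathcal L(c*\mathbf w)=\mathbf w$ for every finitely supported $\mathbf w$.

**Proof.** Put $z=2-2\cos\omega$. The symbol of $r^{|n|}$ is a positive multiple of $1/(z+z_r)$, where $z_r=(1-r)^2/r$. The map $r\mapsto z_r$ is a bijection from $(0,1)$ to $(0,\infty)$. So the symbol of $c$ is

$$
\Psi(z)=\sum_{i=1}^N\frac{b_i}{z+z_i},
$$

with $b_i>0$ and distinct $z_i>0$.

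Between consecutive poles, $\Psi$ decreases from $+\infty$ to $-\infty$ with negative derivative. This gives $N-1$ simple zeros $-\zeta_j<0$. There are no others, since the numerator has degree $N-1$. Partial fractions give

$$
\frac1{\Psi(z)}=a_0+a_1z-\sum_j\frac{e_j}{z+\zeta_j},\qquad a_1=\frac1{\sum_ib_i}>0,\quad e_j=-\frac1{\Psi'(-\zeta_j)}>0 .
$$

The Fourier coefficient of $1/\Psi$ at $\pm n$, for $n\ge1$, is therefore $-J(n)$, where

$$
J(n)=a_1\mathbf 1\{n=1\}+\sum_je_j'\rho_j^n,\qquad e_j'>0,\quad \rho_j\in(0,1).
$$

The sum of all the coefficients is $k_0=1/\Psi(0)>0$. Thus $\mathcal L$ has symbol $1/\Psi$. ∎

**Lemma A.2 (Reflection).** Let $\mathbf w\in\mathcal W_M$ and $U=c*\mathbf w$. Suppose that, for some $\lambda\ge0$ and $a\in\mathbb R$, the function $V(d)=U(d)+\lambda d-a$ satisfies

$$
V(d)\ge0\quad(0\le d<M),\qquad V(d)=0\quad\text{whenever }w_d>0 .
\tag{8}
$$

Then, for every integer $t\ge0$ with $2t+1<M$,

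$$
U(t)-U(t+1)\le\lambda,\qquad w_{t-j}\ge w_{t+1+j}\quad(0\le j\le t).
$$

**Proof.** Write $d^*=2t+1-d$ and $Z(d)=V(d^*)-V(d)$. The operator $\mathcal L$ commutes with this reflection and multiplies affine functions by $k_0$. Hence

$$
\mathcal LZ(d)=w_{d^*}-w_d+k_0\lambda(d^*-d)\ge w_{d^*}-w_d\qquad(d\le t).
\tag{9}
$$

Now pair each $e\le t$ with $e^*$ and use $Z(e^*)=-Z(e)$. For $d\le t$ this gives

$$
\mathcal LZ(d)=\Bigl[k_0+2\sum_{e\le t}J(e^*-d)\Bigr]Z(d)+\sum_{e\le t,\ e\ne d}\bigl[J(|d-e|)-J(e^*-d)\bigr]\bigl(Z(d)-Z(e)\bigr).
\tag{10}
$$

The first bracket is positive. The others are nonnegative because $e^*-d>|d-e|$.

We claim that $Z\ge0$ on $\{d\le t\}$. Since $U$ vanishes at infinity and $\lambda\ge0$, we have $\liminf_{d\to-\infty}Z(d)\ge0$. If the claim failed, $Z$ would therefore attain a negative minimum over this half-line at some $d$. Then (10) gives $\mathcal LZ(d)<0$, and (9) gives $w_d>0$. Thus $V(d)=0$ and $0\le d^*<M$. It follows that $Z(d)=V(d^*)\ge0$, a contradiction.

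The first conclusion is $Z(t)\ge0$. For the second, let $0\le d\le t$; we may assume $w_{d^*}>0$. Then $Z(d)=-V(d)\le0$, so $Z(d)=0$. Now (10) gives $\mathcal LZ(d)\le0$, and (9) gives $w_{d^*}\le w_d$. ∎

### A.3 Dominance and its limits

**Proof of Theorem 4.1.** Write $m=m(\pi)$, so that $m\le L\le(M-1)/2$.

*Step 1: the best kernel for one spectrum.* Fix $\nu$ as above, and let $\mathbf w$ minimize $R_\nu$ over $\{\mathbf w\in\mathcal W_M:m(\mathbf w)\le m\}$. The constraints are linear, so the KKT conditions give (8) with $\lambda\ge0$.

The lag constraint is tight. Otherwise, convexity would make $\mathbf w$ the minimizer over all of $\mathcal W_M$. That minimizer is unique, hence symmetric under $d\mapsto M-1-d$, and so has lag $(M-1)/2\ge m$. Summing (8) against $\mathbf w$ now gives

$$
R_\nu(\mathbf w)=a-\lambda m\le U(0)-\lambda m .
\tag{11}
$$

*Step 2: a single sign change.* Put $U_r(t)=\sum_dw_dr^{|t-d|}$. For $0\le t<L$, define

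$$
\Gamma_t(r)=U_r(t)-U_r(t+1)=(1-r)\sum_{j\ge0}(w_{t-j}-w_{t+1+j})\,r^j .
$$

The coefficients with $j\le t$ are nonnegative by Lemma A.2. Those with $j>t$ are nonpositive because $w_{t-j}=0$. Hence $r^{-t}\Gamma_t(r)/(1-r)$ is nonincreasing on $(0,1)$. There is therefore $r_t\in[0,1]$ with $\Gamma_t\ge0$ on $(0,r_t)$ and $\Gamma_t\le0$ on $(r_t,1)$.

The polynomial $p_t$ is nonnegative and nondecreasing on $[0,1]$, so $(p_t(r)-p_t(r_t))\Gamma_t(r)\le0$. Integrating and using Lemma A.2 again,

$$
\int p_t\Gamma_t\,d\nu\le p_t(r_t)\bigl(U(t)-U(t+1)\bigr)\le\lambda p_t(1).
\tag{12}
$$

*Step 3: comparison for one spectrum.* Summation by parts gives

$$
\langle\mathbf w^\pi(r),\mathbf w\rangle_r=U_r(0)-\sum_{t<L}p_t(r)\Gamma_t(r).
$$

By (12) and (11), the $\nu$-integral of this expression is at least $U(0)-\lambda m\ge R_\nu(\mathbf w)$. Integrating (7) yields $R_\nu(\pi)\ge R_\nu(\mathbf w)$.

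*Step 4: one kernel for all spectra.* Let $\mathcal K=\{\mathbf w\in\mathcal W_M:m(\mathbf w)=m\}$. Fix a finite set $\mathcal R\subset(0,1)$, and let $\nu$ range over probability measures on $\mathcal R$. The function $R_\nu(\mathbf w)-R_\nu(\pi)$ is continuous, convex in $\mathbf w$ and linear in $\nu$, and both domains are compact and convex. The minimax theorem (Sion, 1958) and Step 3 give

$$
\min_{\mathbf w\in\mathcal K}\max_{r\in\mathcal R}\bigl[R_r(\mathbf w)-R_r(\pi)\bigr]=\max_\nu\min_{\mathbf w\in\mathcal K}\bigl[R_\nu(\mathbf w)-R_\nu(\pi)\bigr]\le0 .
$$

So the compact sets $\{\mathbf w\in\mathcal K:R_r(\mathbf w)\le R_r(\pi)\}$, for $0<r<1$, have the finite intersection property. Any point of their intersection satisfies (3), with the endpoints following by continuity in $r$.

For eigenvalues $r<1$, the variance inequality is immediate. For $r=1$, equations (3) and (6) give $F(\mathbf w)\le F(\pi)$, and (5) completes the proof. ∎

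**Lemma A.3 (Deterministic Start).** Suppose that $\boldsymbol\theta_0$ is deterministic, in place of Assumption 3.1. Then the variance inequality of Theorem 4.1 holds with the additional term $\mathbf u^\top\mathbf C\mathbf u\cdot Lm/(T-L+1)$ on its right side.

**Proof.** The case $r=1$ is unchanged. For $0\le r<1$, put $\sigma^2=\mathbf u^\top\mathbf C\mathbf u/(1-r^2)$. Adding independent noise of variance $\sigma^2$ to $\mathbf u^\top\boldsymbol\theta_0$ would equilibrate this direction. Therefore

$$
\operatorname{Var}(\mathbf u^\top\boldsymbol\theta^\pi)=\sigma^2\bigl(R_r(\pi)-x_\pi^2\bigr),\qquad x_\pi=\mathbb E_\pi r^{T-|\mathcal D|}\in[0,1],
$$

and likewise for $\mathbf w$. The sequence $n\mapsto r^{T-n}$ is convex, and its second differences on $\{0,\dots,L\}$ are at most $(1-r)^2r^{T-L}$. Since the two lags agree, $x_\pi-x_{\mathbf w}\le\frac12Lm(1-r)^2r^{T-L}$. Hence

$$
\sigma^2(x_\pi^2-x_{\mathbf w}^2)\le\mathbf u^\top\mathbf C\mathbf u\,Lm\,(1-r)r^{T-L}.
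$$

Finally, $(1-r)r^n\le1/(n+1)$. ∎

**Proof of Proposition 4.1.** (i) Take the last two steps with multipliers $1-\epsilon r^2$ and then $1-\epsilon$. This gives $p_0(z)=\epsilon$ and $p_1(z)=\epsilon r^2(\epsilon+(1-\epsilon)z)$. Therefore

$$
F(\pi)=\epsilon^2(1+r^4),\qquad R_r(\pi)=1-2(1-r)\epsilon(1+r^4)+O(\epsilon^2).
$$

Let $\mathbf w$ have no more lag and no more variance in the flat coordinate, and put $s_t=\sum_{d>t}w_d$. By (5), $F(\mathbf w)\le F(\pi)$, so $s_0\le\epsilon\sqrt{1+r^4}$. Apply (7) with $\mathbf y=(1,0,\dots)$:

$$
R_r(\mathbf w)\ge1-2(1-r)\sum_ts_tr^t\ge1-2(1-r)s_0\ge1-2(1-r)\epsilon\sqrt{1+r^4}.
$$

The middle inequality holds because the series alternates with nonincreasing magnitudes. For small $\epsilon$, depending only on $r$, the last expression exceeds $R_r(\pi)$.

(ii) The decay of Section 5 has $R_0=1/3$. The only kernel in $\mathcal W_3$ with $R_0\le1/3$ is LAWA, whose noise exceeds that of the decay by $r^2(1-r)/18$. ∎

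### A.4 The frontier in one direction

**Proof of Theorem 4.2.** The lag is continuous in $y$, vanishes at $y=1$, and is asymptotic to $y/3$. So it takes every value in $[0,\infty)$. By Theorem 4.1, it suffices to compare $\mathbf w=\mathbf w^{r,y}$ with other kernels. The case $y=1$ is trivial.

For $y>1$, put $q=\lceil y\rceil$ and $x=y+r/(1-r)$, and define

$$
\tilde U(d)=\begin{cases}r^{-d}x,&d<0,\\ x-d,&0\le d<q,\\ r^{d-q+1}(x-q+1),&d\ge q.\end{cases}
$$

Apply the operator $f\mapsto(1+r^2)f(d)-rf(d-1)-rf(d+1)$ to $\tilde U$. The result is:

- $(1-r)x+r$ at $d=0$;
- $(1-r)^2(x-d)$ for $1\le d\le q-2$;
- $(1-r)(y-d)$ at $d=q-1$;
- zero elsewhere.

These values equal $(1-r)\tilde w_d$. The same operator sends $U_r(d)=\sum_ew_er^{|d-e|}$ to $(1-r^2)w_d$. Its symbol is positive, so it is injective on summable sequences. Thus $U_r=K\tilde U$ for some $K>0$.

For $d\ge q-1$, we have $\tilde U(d)-\tilde U(d+1)\le(1-r)(y-q+1)+r\le1$. Hence $\tilde U(d)\ge x-d$ for all $d\ge0$, with equality on the support of $\mathbf w$. Any kernel $\mathbf w'$ with $m(\mathbf w')\le m(\mathbf w)$ therefore satisfies

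$$
\langle\mathbf w',\mathbf w\rangle_r\ge K\bigl(x-m(\mathbf w)\bigr)=R_r(\mathbf w).
$$

Inequality (7) gives $R_r(\mathbf w')\ge R_r(\mathbf w)$. ∎

**Proof of Theorem 4.3.** (i) Since $R_r(\pi)$ depends only on $\pi$ and $r$, we compute it for the stationary scalar sequence $x_t=rx_{t-1}+\sqrt{1-r^2}\,\zeta_t$, $t\in\mathbb Z$, with orthonormal $\zeta_t$.

List the nonnegative integers outside $\mathcal D$ as $n_0<n_1<\cdots$. Put $k^{\mathcal D}(n_j)=(1-r)r^j$, and put $k^{\mathcal D}=0$ on $\mathcal D$. The run that skips $\mathcal D$ ends at $\sqrt\tau\sum_{t\ge0}k^{\mathcal D}(t)\zeta_{T-t}$. Hence $R_r(\pi)=\tau\|k\|_2^2$, where $k=\mathbb E_\pi k^{\mathcal D}$.

We test $k$ against $f(t)=(y-t)_+$, where $y>0$. The differences $\delta_t=f(t)-f(t+1)$ lie in $[0,1]$ and are nonincreasing. Summation by parts gives

$$
\sum_tk^{\mathcal D}(t)f(t)=y-\sum_{t\in\mathcal D}\delta_t\,r^{|\{j:\,n_j\le t\}|}-\sum_{j\ge0}\delta_{n_j}r^{j+1}.
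$$

The first sum is at most $|\mathcal D|$. The second is at most $r/(1-r)$ if $r\ge0$. If $r<0$, it is at most $0$, since it alternates with nonincreasing magnitudes. Put $n=2m+\max\{\tau,1\}$. In both cases,

$$
\sum_tk(t)f(t)\ge y-\frac{n-1}2 .
$$

Choose $y=(3n-1)/2$, so that the right side is $n$. Convexity of $(y-t)_+^2$ gives

$$
\|f\|_2^2\le\int_{-1/2}^\infty(y-t)_+^2\,dt=\tfrac98n^3 .
$$

By Cauchy–Schwarz, $\|k\|_2^2\ge8/(9n)$, which is the stated bound.

For sharpness, take WMA, whose lag is $(M-1)/3$. For each fixed $j$, the quantity $M\sum_dw_dw_{d+j}$ tends to $4/3$, and it is always at most $2$. Dominated convergence gives $MR_r\to4\tau/3$. Hence $mR_r\to4\tau/9$ and $R_r/B_r(m)\to8/9$.

(ii) Now put $n=2m+1=(1+\beta)/(1-\beta)$. The EMA satisfies $\sum_dw_dw_{d+j}=\beta^{|j|}/n$, so

$$
R_r=\frac{1+\beta r}{n(1-\beta r)}=\frac{n\tau+1}{n(n+\tau)}=\frac{\tau}{\tau+n-1}-\frac{(n-1)(\tau-1)}{n(n+\tau)(\tau+n-1)} .
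$$

For $r\ge0$ we have $\tau\ge1$, and the bound follows. The formula also gives $mR_r\to\tau/2$, so the ratio $9/8$ is attained in the limit.

(iii) For $r\ge0$, use (ii) together with convexity and shift invariance of $R_r$. For $r<0$, note that averaging two consecutive values multiplies the symbol by $\cos^2(\omega/2)$, and

$$
\frac{(1-r^2)\cos^2(\omega/2)}{(1-r)^2\cos^2(\omega/2)+(1+r)^2\sin^2(\omega/2)}\le\tau .
$$

By Parseval's identity, the noise is at most $\tau\sum_dw_d^2=\tau/(2m+1)$. ∎

**Proof of Proposition 4.2.** (i) Let $R'$ be the image of $R$ under (4). Apply Cauchy–Schwarz to the identity $1=(1-\alpha(1-r))+\alpha(1-r)$ to get

$$
1/R'\le1/R+1/\tau .
$$

Fix $\epsilon\in(0,1)$. Initially, and after any step with $\alpha>\epsilon$, we have $1/R\le1/(\epsilon^2(1-r^2))$. At most $m/(1-\epsilon)$ steps have $\alpha\le\epsilon$. The final value therefore satisfies

$$
\frac1{R_r}\le\frac1{\epsilon^2(1-r^2)}+\frac m{(1-\epsilon)\tau}.
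$$

Take $\epsilon=m^{-1/3}$.

(ii) For a kernel, $R_r=\mathbb E\,r^{|X-Y|}$, where $X$ and $Y$ are independent ages drawn from it. Let $M=3n+1$ and $r=e^{-1/n}$, and let $n\to\infty$. WMA has lag $n$, and $|X-Y|/(3n)$ has limiting density $\frac43(2-3s+s^3)$ on $[0,1]$. Its noise tends to

$$
\frac43\int_0^1(2-3s+s^3)e^{-3s}\,ds=\frac{44-32e^{-3}}{81}>0.523 .
$$

Compare it with the kernel that puts mass $1/4$ on the newest iterate and mass $3/4$ on an EMA of lag $4n/3$. This kernel also has lag $n$. In the limit, $|X-Y|/n$ is zero with probability $1/16$ and is otherwise exponential with mean $4/3$. Its noise tends to $\frac1{16}+\frac{15}{16}\cdot\frac37=\frac{13}{28}$, and $\frac98\cdot\frac{13}{28}<0.523$.

Capping the age at a large value makes this kernel finitely supported, lowers its lag, and changes its noise arbitrarily little. ∎

### A.5 Quantization

**Proof of Corollary 4.1.** By the commutation hypotheses, the projections of either output onto different eigenspaces of $\mathbf H$ are uncorrelated. Theorem 4.1 applies to every vector within each eigenspace, which gives the covariance inequality. Applying (2) to both outputs gives the bound on the means.

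For an output with mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$,

$$
\mathcal E_b=\tfrac12\|\boldsymbol\mu-\boldsymbol\mu_T\|_{\mathbf G}^2+\gamma_b\|\boldsymbol\mu\|_2^2+\operatorname{Tr}\bigl[(\tfrac12\mathbf G+\gamma_b\mathbf I)\boldsymbol\Sigma\bigr].
$$

The trace term is monotone in $\boldsymbol\Sigma$. Both means lie in the convex hull of the $\boldsymbol\mu_{T-d}$. The gradient of the first two terms is affine in $\boldsymbol\mu$, so its norm on this hull is largest at one of those points. The mean value theorem gives the error bound.

In the Gaussian case with $\kappa=0$, the means coincide. Adding independent Gaussian noise with covariance $\operatorname{Cov}(\boldsymbol\theta^\pi)-\operatorname{Cov}(\boldsymbol\theta^{\mathbf w})$ then matches the two laws. ∎

## Appendix B Key Assumptions and Limitations

**The model.** The results assume a fixed Hessian, additive noise and coefficients chosen in advance. They do not cover momentum, adaptive preconditioning, extrapolation, state-dependent noise, or branches that reorder the data. Exact dominance also needs $\eta\|\mathbf H\|_2\le1$. These restrictions matter: Chen et al. (2027) report LLM runs with rapidly rotating Hessians in which decay beats every merge they tested.

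**The mean.** Equal lag matches the two means only up to the remainder in (2). If the mean trajectory bends appreciably within the window, this remainder can favor decay. We therefore do not claim dominance of the total loss in every quadratic problem.

**The kernel.** Theorem 4.1 specifies its kernel through a convex feasibility problem rather than a formula, and the kernel may use every iterate in its window. We have shown that $2L+1$ iterates always suffice and that $L+1$ may not. The smallest sufficient window remains open.
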